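# Sequential detection of self-excitation: unknown influence is free at and above criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of Poisson streams turns, at an unknown time, into a Hawkes process with an unknown influence matrix. We ask how quickly this can be detected when the average run length to false alarm is at least $\gamma$. Cao, Xie, Xie and Xu applied detectors built on online convex optimization to this problem, but their theory covers only independent samples. We prove that such detectors are asymptotically optimal with no stability condition on the matrix, and that the cost of not knowing the matrix has a phase transition. When its spectral radius is below one, the cost is $(d/2+o(1))\log\log\gamma/I$, where $d$ is the number of parameters and $I$ is the information rate. When the spectral radius is at least one, the cost tends to zero: the delay is within $o(1)$ of the best procedure that knows the matrix. We also compute the optimal delay, including the critical case, where the log-likelihood ratio obeys no law of large numbers.

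## 1. Introduction

In sequential change-point detection, an observer must raise an alarm soon after the law of a data stream changes, while keeping the average run length (ARL) to false alarm above a level $\gamma$. The new law is usually unknown and has to be learned on the way. A basic question is how much delay this learning costs.

Cao, Xie, Xie and Xu [1] bounded the cost by the regret of an online convex optimization (OCO) algorithm. For independent samples from an exponential family, logarithmic regret gives an extra delay of $O(\log\log\gamma)$. Their motivating application, however, is the detection of new influence in event streams. They tested their procedures on a Poisson process that turns into a Hawkes process, and noted that their analysis does not apply there [1, Section 4.4]. This paper supplies the theory for that problem, on a network of any fixed size.

### 1.1. Motivation: Detection without a law of large numbers

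Optimality theory for dependent data usually assumes that the log-likelihood ratio, divided by a deterministic function of time, converges to a constant. The delay is then found by inverting that function.

For a Hawkes process this assumption depends on the unknown parameter. Let $\rho$ be the spectral radius of the influence matrix. If $\rho<1$, information accumulates linearly. If $\rho=1$ and the kernel has a finite mean, it accumulates in an irreducible network like $t^2\log t$ times a *random* factor. If $\rho>1$, it accumulates exponentially, again with a random factor. A detector cannot know beforehand which case it will meet.

### 1.2. Application scenario: Onset of influence in a social network

Suppose that users post independently until some topic makes their posts trigger one another. Then $\rho$ is the reproduction number of the topic. A topic with $\rho<1$ raises activity by a bounded factor, while one with $\rho\ge1$ makes activity grow without bound. The same model describes imported cases of a disease that begins to spread locally. A stability assumption excludes the changes that matter most in both examples.

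### 1.3. Contributions

We study continuous-time versions of the two procedures in [1]. The table summarizes the results for an irreducible $n\times n$ influence matrix $A$ and a kernel with finite mean, with $d=n^2$.

| Regime | Optimal delay when $A$ is known | Extra delay when $A$ is unknown |
|---|---|---|
| $\rho<1$ | $\sim\log\gamma/I(A)$ | $\sim d\log\log\gamma/(2I(A))$, for most $A$ |
| $\rho=1$ | $\sim c_A\sqrt{\log\gamma/\log\log\gamma}$ | $O((\log\gamma)^{-c})$ |
| $\rho>1$ | $(\log\log\gamma-\log\log\log\gamma)/\alpha+c'_A+o(1)$ | $O((\log\gamma)^{-c})$ |

The main result is the vanishing extra delay for $\rho\ge1$ (Theorem 3). It is third-order optimality, in the terminology of [2], achieved by one procedure against every such $A$. It also covers reducible networks and power-law kernels. Theorem 4 shows that this is impossible below criticality, and Theorem 5 gives the constants in the middle column.

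The main difficulty is that a critical process can return to low intensity again and again. We must show that it is unlikely to do so just as the statistic approaches the threshold. To do this we fix the observation time and move the change-point backward. In that direction the intensity is monotone, and the log-likelihood ratio still has a positive drift (Lemma A.2).

### 1.4. Literature and related work

The minimax theory for known distributions is due to Lorden, Pollak and Moustakides [3–5]. Non-anticipating estimators go back to Robbins and Siegmund [6] and Lorden and Pollak [7]. The $\log\log\gamma$ cost of an unknown parameter for independent data appears in Siegmund and Yakir [8]. Recent procedures reduce the computation in that setting [9, 10].

For dependent data, Lai [11] and Pergamenchtchikov and Tartakovsky [12] prove first-order optimality under a law of large numbers. Liang, Tartakovsky and Veeravalli [13] allow nonlinear deterministic growth of information. The preprint [14] obtains first-order optimality for evolving post-change laws when regret is negligible relative to cumulative information. Online detectors for Hawkes networks are developed in [15, 16]. El Karoui, Loisel and Salhi [17] solve the case of a known proportional change of intensity, and Sornette [18] studies retrospective detection of supercritical episodes. We know of no earlier minimax delay for a critical or supercritical Hawkes alternative.

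Several ingredients are borrowed. Lemma 3 uses Lai's change of measure [11], and Theorem 4 adapts Rissanen's volume argument [19]. The regret bounds adapt [20–22], and backward coupling goes back to Loynes [23]. Growth laws for the event counts are known in closely related forms [24–27], and we derive the versions we need. The new steps are the backward comparison of likelihood ratios and the passage-time estimates that follow from it.

## 2. Preliminaries

### 2.1. Hawkes processes

There are $n$ nodes, and $d=n^2$. Let $N_i$ count the events at node $i$, let $N_t$ be the total number of events in $(0,t]$, and let $t_1<t_2<\cdots$ be the event times. The baseline rates $\mu_i>0$ are known, and $\bar\mu=\sum_i\mu_i$. The kernel $\varphi$ is a known probability density on $(0,\infty)$ with
$$\varphi(t)\le C_\varphi(1+t)^{-1-\varepsilon}\quad\text{for some }\varepsilon\in(0,1).\tag{1}$$

Under $\mathbb P_\infty$ the nodes are independent Poisson processes with rates $\mu_i$. Under $\mathbb P_{A,\nu}$ the change occurs at time $\nu$, and the intensity vector is
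$$\lambda(t)=\mu+AX^\nu(t),\qquad X_j^\nu(t)=\int_{(\nu,t)}\varphi(t-s)\,dN_j(s).$$
As in [1], only post-change events excite. We write $X=X^0$. The unknown matrix $A$ lies in $\Theta=[0,M]^{n\times n}$ and has spectral radius $\rho$. For $a>0$, let $\Theta_a$ be the set of $A\in\Theta$ with at least one entry $\ge a$.

We use two standard constructions.

- *Clusters* [28]. Immigrants arrive at node $j$ at rate $\mu_j$. An event at node $j$ and time $s$ has children at node $i$ according to a Poisson process of intensity $A_{ij}\varphi(\cdot-s)$. An immigrant and its descendants form a cluster, and clusters are independent.
- *Thinning* [29]. The events of node $i$ are the points of a unit Poisson measure on $\mathbb R\times\mathbb R_+$ below the graph of $\lambda_i$. With these measures fixed, starting earlier or increasing $A$ only adds events and raises the intensity.

If $\rho<1$ and $A\ne0$, let $\lambda^*$ be the stationary intensity and put
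$$I(A)=\sum_i\mathbb E\big[\lambda_i^*\log(\lambda_i^*/\mu_i)-\lambda_i^*+\mu_i\big]\in(0,\infty).$$

### 2.2. One-sided sequential hypothesis test

The log-likelihood ratio of $\mathbb P_{A,0}$ against $\mathbb P_\infty$ is
$$Z_t(A)=\sum_i\int_0^t\log\frac{\lambda_i(s)}{\mu_i}\,dN_i(s)-\sum_i\int_0^t(\lambda_i(s)-\mu_i)\,ds.\tag{2}$$
Its passage time and mean passage time are
$$\tau_A(z)=\inf\{t:Z_t(A)\ge z\},\qquad F_A(z)=\mathbb E_{A,0}\,\tau_A(z).$$

A *non-anticipating estimator* $\hat A(t)\in\Theta$ is a measurable function of the nodes and ages of the events before $t$. Define $\log\Lambda_t$ by (2) with $\hat\lambda(s)=\mu+\hat A(s)X(s)$ in place of $\lambda(s)$. The plug-in test stops at
$$\tau(b)=\inf\{t:\log\Lambda_t\ge b\}.$$

### 2.3. Sequential change-point detection

For $t\ge t_k$, let $\Lambda_{k,t}$ be the statistic $\Lambda_t$ computed from the events $t_k,t_{k+1},\dots$ alone, so that $\Lambda_{k,t_k}=1$. The adaptive CUSUM and adaptive Shiryaev–Roberts procedures are
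$$T_{\rm ACM}=\inf\Big\{t:\max_{k\le N_t}\Lambda_{k,t}\ge e^b\Big\},\qquad T_{\rm ASR}=\inf\Big\{t:\sum_{k\le N_t}\Lambda_{k,t}\ge e^b\Big\}.$$
We always take $b=\log(\bar\mu\gamma)$.

Let $\mathcal S(\gamma)$ be the class of stopping times, possibly randomized, with $\mathbb E_\infty T\ge\gamma$. The delays of Pollak and Lorden are
$$\mathrm{CADD}_A(T)=\sup_\nu\mathbb E_{A,\nu}[T-\nu\mid T>\nu],\qquad \mathrm{WADD}_A(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_{A,\nu}[(T-\nu)^+\mid\mathcal F_\nu].$$
Our benchmark is the best delay of a procedure that knows $A$:
$$D_A(\gamma)=\inf_{T\in\mathcal S(\gamma)}\mathrm{CADD}_A(T).$$
Since $\mathrm{CADD}\le\mathrm{WADD}$, an upper bound on $\mathrm{WADD}_A(T)-D_A(\gamma)$ gives optimality under both criteria.

### 2.4. OCO algorithms for non-anticipating estimators

An estimator has *logarithmic regret at $A$* if, for every event sequence and every $t$,
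$$Z_t(A)-\log\Lambda_t\le r\log(N_t+1)+C_0.\tag{3}$$
We give two examples. The *exponential-weights* estimator is the mean of the density on $\Theta$ proportional to $e^{Z_{t-}(\cdot)}$. The second is a one-sample update, which for the exponential kernel stores no past events.

**Algorithm 1** (Newton-type update on $[a,M]^{n\times n}$). Let $K=M/a$. For each node $i$, maintain a concave quadratic $Q$ on $[a,M]^n$.

1. Start from $Q(\theta)=-\|\theta\|^2/(2K)$.
2. At time $t$, take the maximizer $\hat\theta(t)$ of $Q_{t-}$ as the $i$th row of $\hat A(t)$.
3. Between events of node $i$, let $dQ(\theta)=-\theta^\top X(t)\,dt$.
4. At an event of node $i$ at time $s$, put $g_s=X(s)/\hat\lambda_i(s)$ and $e_s(\theta)=g_s^\top(\theta-\hat\theta(s))$. Add $e_s-e_s^2/(2K)$ to $Q$.

**Lemma 1** (Regret). *Exponential weights satisfies (3) at every $A\in\Theta$ with $r=d$ and $C_0=nM+1$. At an interior point it satisfies (3) with $r=d/2$ and $C_0$ depending on $A$. Algorithm 1 satisfies (3) uniformly on $[a,M]^{n\times n}$ with $r=Kd/2$.*

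## 3. Asymptotic optimality across the critical point

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n,\mu,\varphi,a,M,r,C_0$, and $b$ is larger than such a constant. Terms written $o(\cdot)$ may depend on $A$. Proofs are in the Appendix.

### 3.1. One-sided sequential hypothesis test

The first result says that regret acts as a shift of the threshold.

**Theorem 1** (Upper bound for the plug-in test). *If (3) holds at $A\in\Theta_a$, then*
$$\mathbb E_{A,0}\,\tau(b)\le F_A(b+r\log b+C)+C/b.$$

To convert this shift into time, we need the increments of $F_A$ over windows of length about $\log b$. The leading asymptotics of $F_A$ do not determine them.

**Theorem 2** (Increments of the mean passage time). *Let $A\in\Theta_a$.*

*(i) For $z,x\ge0$, we have $F_A(z+x)-F_A(z)\le C(1+x)$.*

*(ii) If $\rho<1$ and $x/\log b$ has a finite positive limit, then $F_A(b+x)-F_A(b)\sim x/I(A)$.*

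*(iii) If $\rho\ge1$ and $\log b\le x\le b/6$, then $F_A(b+x)-F_A(b-x)\le Cxb^{-c}$. These constants may depend on $\rho$, but are uniform over $\rho\ge1+\delta$ for each $\delta>0$.*

### 3.2. Sequential change-point detection

Two lemmas connect the test to the detection problem.

**Lemma 2** (ARL and delay). *For any non-anticipating estimator, $T_{\rm ACM}$ and $T_{\rm ASR}$ belong to $\mathcal S(\gamma)$ and have $\mathrm{WADD}_A\le\mathbb E_{A,0}\,\tau(b)$.*

**Lemma 3** (Known influence). *For $A\in\Theta_a$,*
$$F_A(b-3\log b)-C/b\le D_A(\gamma)\le F_A(b).$$

**Theorem 3** (Main result). *Let $T$ be $T_{\rm ACM}$ or $T_{\rm ASR}$, with an estimator that satisfies (3) on a set $\Theta'\subseteq\Theta_a$.*

*(i) Uniformly over $A\in\Theta'$, as $\gamma\to\infty$,*
$$\mathrm{WADD}_A(T)-D_A(\gamma)\le C\log\log\gamma\qquad\text{and}\qquad\frac{\mathrm{WADD}_A(T)}{D_A(\gamma)}\to1.$$

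*(ii) If $A\in\Theta'$ and $\rho\ge1$, then, with constants that may also depend on $\rho$,*
$$0\le\mathrm{WADD}_A(T)-D_A(\gamma)\le C(\log\gamma)^{-c}.$$

With exponential weights one may take $\Theta'=\Theta_a$, and the procedure does not depend on $a$. The uniformity in (i) covers matrices that approach criticality as $\gamma$ grows.

Below criticality the cost of learning cannot vanish, and we can identify it.

**Theorem 4** (Exact cost below criticality).

*(i) Let $T$ be either procedure with exponential weights. At every interior point $A$ of $\Theta$ with $\rho<1$,*
$$\mathrm{WADD}_A(T)-D_A(\gamma)\le\Big(\frac d2+o(1)\Big)\frac{\log\log\gamma}{I(A)}.$$

*(ii) Let $T_\gamma\in\mathcal S(\gamma)$ be arbitrary and let $\delta>0$. There are sets $B_\gamma$, with Lebesgue measure tending to zero, such that every $A\in\Theta\setminus B_\gamma$ with $\rho<1$ satisfies*
$$\mathrm{CADD}_A(T_\gamma)-D_A(\gamma)\ge\Big(\frac d2-\delta\Big)\frac{\log\log\gamma}{I(A)}.$$

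### 3.3. The optimal delay in specific cases

For irreducible $A$, let $u$ and $v$ be its right and left Perron vectors, normalized by $\sum_iu_i=v^\top u=1$. Write $\bar\varphi(t)=\int_t^\infty\varphi$ and $\hat\varphi(s)=\int_0^\infty e^{-st}\varphi(t)\,dt$.

**Theorem 5** (Optimal delay). *Let $A\ne0$, and assume in (ii)–(iv) that $A$ is irreducible.*

*(i) If $\rho<1$, then $D_A(\gamma)\sim\log\gamma/I(A)$.*

*(ii) Suppose $\rho=1$ and $m_\varphi=\int t\varphi(t)\,dt<\infty$. Put $\sigma^2=\sum_iu_iv_i^2$ and $p=m_\varphi v^\top\mu/\sigma^2$. Then*
$$D_A(\gamma)\sim\frac{2m_\varphi}{\sigma}\,\frac{\Gamma(p)}{\Gamma(p+\frac12)}\sqrt{\frac{\log\gamma}{\log\log\gamma}}.$$

*(iii) If $\rho=1$ and $\bar\varphi(t)\sim\kappa t^{-\eta}$ with $\kappa>0$ and $0<\eta<1$, then*
$$D_A(\gamma)\sim\left(\frac{(1+\eta)\,\kappa\,\Gamma(1-\eta)\Gamma(2+\eta)}{\eta\,v^\top\mu}\cdot\frac{\log\gamma}{\log\log\gamma}\right)^{1/(1+\eta)}.$$

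*(iv) If $\rho>1$, let $\alpha>0$ solve $\rho\hat\varphi(\alpha)=1$. Then $e^{-\alpha t}N_t$ has a positive limit $W$ in $L^2(\mathbb P_{A,0})$, $\log W$ is integrable, and*
$$D_A(\gamma)=\frac{\log\log\gamma-\log\log\log\gamma-\mathbb E\log W}{\alpha}+o(1).$$

## 4. Example: One node with an exponential kernel

Take the model of [1, Section 4.4], with $n=1$, $A=\theta$ and $\varphi(t)=\beta e^{-\beta t}$. For $\theta>1$, Theorem 5 applies with $\alpha=\beta(\theta-1)$. For $\theta=1$ it gives
$$D_1(\gamma)\sim\frac2\beta\,\frac{\Gamma(\mu/\beta)}{\Gamma(\mu/\beta+\frac12)}\sqrt{\frac{\log\gamma}{\log\log\gamma}}.$$

The randomness of the growth affects the leading constant. Replacing the limit of $N_t/t^2$ by its mean would give the constant $2/\sqrt{\mu\beta}$. The true constant is larger by the factor $\sqrt p\,\Gamma(p)/\Gamma(p+\frac12)$, where $p=\mu/\beta$. This factor is about $1.13$ at $p=1$ and $2.02$ at $p=0.1$, and it diverges as $p\to0$.

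## 5. Conclusion

Detectors built on logarithmic-regret estimators are asymptotically optimal for the onset of self-excitation, whether or not the new process is stable. Learning the influence matrix costs a diverging delay below criticality and a vanishing delay at and above it.

The results assume a Poisson pre-change law, a known kernel and a fixed network size. We have not optimized the exponent $c$ in Theorem 3. The case of a pre-change process that is already self-exciting remains open.

## Appendix A. Proofs

Write $\mathbb P=\mathbb P_{A,0}$, $Z_t=Z_t(A)$ and $F=F_A$. Put
$$L_t=\sum_i(\lambda_i(t)-\mu_i),\qquad G(s,t]=\sum_i\int_{(s,t]}\log(\lambda_i/\mu_i)\,dN_i.$$
Both are nonnegative, and $Z_t=G(0,t]-\int_0^tL_s\,ds$. We use three facts repeatedly.

First, if $N$ has intensity $\lambda$ and $\lambda'$ is positive, predictable and locally bounded, then
$$\exp\Big(\sum_i\int_0^t\log(\lambda'_i/\lambda_i)\,dN_i-\sum_i\int_0^t(\lambda'_i-\lambda_i)\,ds\Big)\tag{4}$$
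is a nonnegative local martingale, hence a supermartingale.

Second, since $\varphi$ is bounded,
$$\sup_{s\le t}Z_s\le G(0,t]\le N_t\log(1+CN_t)\le CN_t^2.\tag{5}$$

Third, if $\rho\hat\varphi(s)<1$, summing over generations and applying Cramer's rule gives
$$\mathbb EN_t\le te^{st}\,\mathbf 1^\top(\mathrm{Id}-\hat\varphi(s)A)^{-1}\mu\le Cte^{st}(1-\rho\hat\varphi(s))^{-n}.\tag{6}$$

### Proof of Lemma 1

Let $\pi$ be the uniform law on $\Theta$, and write $N=N_t$. Because the intensity is affine in $A$, exponential weights gives $\Lambda_t=\int e^{Z_t(B)}\pi(dB)$. Indeed, the two sides have the same jump factors and the same logarithmic derivative between events.

Put $h=1/(N+1)$. The set $(1-h)A+h\Theta$ has $\pi$-measure $h^d$. On it, each intensity is at least $(1-h)\lambda_i$, and $\int_0^tL$ increases by at most $hnMN$. Hence $Z_t(B)\ge Z_t(A)-1-nM$ on this set, which proves the first claim.

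Now let $A$ be at distance $h_0>0$ from the boundary, and let $\max|B_{ij}|\le h_0/(2\sqrt{N+1})$. Then $|(BX)_i|\le\lambda_i/(2\sqrt{N+1})$. The arithmetic–geometric mean inequality gives
$$\tfrac12\big(e^{Z_t(A+B)}+e^{Z_t(A-B)}\big)\ge e^{Z_t(A)}\Big(1-\frac1{4(N+1)}\Big)^{N/2}\ge\tfrac12e^{Z_t(A)}.$$
These matrices $A+B$ have $\pi$-measure $(h_0/(M\sqrt{N+1}))^d$, which proves the second claim.

For Algorithm 1, fix a node $i$ and a row $\theta\in[a,M]^n$. At an event of that node, $1+e_s(\theta)=\lambda_i(s)/\hat\lambda_i(s)\le K$. Therefore $\log(1+e_s)\le e_s-e_s^2/(2K)$, and the regret at this node is at most
$$\frac{\|\theta\|^2}{2K}+\max Q_t+\int_0^t\hat\theta(s)^\top X(s)\,ds.$$
The sum of the last two terms starts below zero. It is constant between events, by the envelope theorem.

Let $\Sigma_s=\mathrm{Id}+\sum_{s'\le s}g_{s'}g_{s'}^\top$, so that $Q_s$ has Hessian $-\Sigma_s/K$. At an event the sum increases by at most
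$$\max_y\{g_s^\top y-y^\top\Sigma_sy/(2K)\}=\tfrac K2\,g_s^\top\Sigma_s^{-1}g_s\le\tfrac K2\log\frac{\det\Sigma_s}{\det\Sigma_{s-}}.$$
Since $\|g_s\|\le1/a$, these increases total at most $(Kn/2)\log(1+N_t/a^2)$. Summing over nodes finishes the proof. ∎

### Forward estimates

**Lemma A.1.** *Let $A\in\Theta_a$ and let $S$ be a finite stopping time.*

*(a) We have $\mathbb P(\inf_{t\ge S}Z_t\le Z_S-y\mid\mathcal F_S)\le e^{-y}$ and $\mathbb E[e^{-(Z_{S+t}-Z_S)/4}\mid\mathcal F_S]\le Ce^{-ct}$.*

*(b) For $q=1,2$, we have $\mathbb E[((\tau_A(z)-S)^+)^q\mid\mathcal F_S]\le C(1+(z-Z_S)^+)^q$.*

*(c) There is a constant $C_1$ such that, for $z\ge1$,*
$$\mathbb P\big(\max\{\tau_A(z),N_{\tau_A(z)}\}>C_1z\big)+\mathbb E(\tau_A(z)-C_1z)^+\le Ce^{-z}.$$

*(d) For $\ell\ge2\bar\mu$, we have $\mathbb E\int_0^\infty\mathbf 1\{z\le Z_t\le z+1,\ L_t>\ell\}\,dt\le C/\ell$.*

*Proof.* (a) By (4) with $\lambda'=\mu$, the process $e^{-Z}$ is a supermartingale. The maximal inequality gives the first bound.

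Put $H_t=\frac12\sum_i\int_0^t(\sqrt{\lambda_i}-\sqrt{\mu_i})^2ds$. By (4) with $\lambda'_i=\sqrt{\lambda_i\mu_i}$, the process $e^{H-Z/2}$ is a nonnegative local martingale. Choose an entry $A_{ij}\ge a$ and a number $h$ with $\int_0^h\varphi\ge\frac12$.

Whatever the past, node $j$ has an event in the first half of a block of length $2h$ with probability at least $1-e^{-\mu_jh}$. In that case $H$ increases over the block by at least $\frac12\int_0^h(\sqrt{\mu_i+a\varphi}-\sqrt{\mu_i})^2>0$. Iterating over blocks gives $\mathbb E[e^{-(H_{S+t}-H_S)}\mid\mathcal F_S]\le Ce^{-ct}$. The second bound follows from Cauchy–Schwarz and $e^{-Z/4}=(e^{H-Z/2})^{1/2}e^{-H/2}$.

(b) By (a) and Markov's inequality,
$$\mathbb P(\tau_A(z)>S+t\mid\mathcal F_S)\le Ce^{(z-Z_S)/4-ct}.$$
Integrate this tail bound.

(c) The same bound gives $\mathbb P(\tau_A(z)>C'z+t)\le Ce^{-z-ct}$ for a constant $C'$. If $\tau_A(z)\le C'z$ and $N_{\tau_A(z)}>k$, then $t_k\le C'z$ and $Z_{t_k}<z$. By a change of measure, this has probability at most
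$$e^z\,\mathbb P_\infty(N_{C'z}\ge k)\le e^{z+2\bar\mu C'z-k}.$$
Take $k$ to be a large multiple of $z$.

(d) By the product rule, $e^{-Z_t/2}+\int_0^te^{-Z_s/2}dH_s$ is a nonnegative local martingale. Starting it at $\tau_A(z)$ gives $\mathbb E\int\mathbf 1\{z\le Z_t\le z+1\}\,dH_t\le e^{1/2}$. When $L_t>\ell$, we have $dH_t/dt\ge(L_t-\bar\mu)/4\ge\ell/8$. ∎

### Proof of Theorem 1

Suppose that $z-r\log(C_1z+1)-C_0\ge b$. By (3) and Lemma A.1(c), we have $\tau(b)\le\tau_A(z)\le C_1z$ except with probability $Ce^{-z}$. This applies to every $z\ge2b$, so $\mathbb E\tau(b)^2\le Cb^2$.

It also applies to $z=b+r\log(2C_1b+1)+C_0$. Cauchy–Schwarz then gives $\mathbb E\tau(b)\le F(z)+Cbe^{-b/2}$. ∎

### Backward estimates

Use one family of Poisson measures to construct, for every $s\le0$, the process $N^{[s]}$ started empty at time $s$. Let $Z^{[s]}$ be its log-likelihood ratio over $(s,0]$, and let $L^{[s]}$ be its total excess intensity at time $0$.

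For each fixed $t$, the process $N^{[-t]}$ shifted by $t$ has law $\mathbb P$. In particular, $(Z^{[-t]},L^{[-t]})$ has the law of $(Z_t,L_t)$. By Fubini's theorem, expected time integrals can be computed in either picture. The advantage of the backward picture is that $L^{[-t]}$ is nondecreasing in $t$.

**Lemma A.2.** *Let $A\in\Theta_a$, $m=2C_1b$ and $x\ge\log b$. For an interval $J$ of length at most $4x$, put*
$$O_J=\int_0^m\mathbf 1\{Z^{[-t]}\in J\}\,dt.$$
*Then $O_J\le Cx+V$ for a random variable $V\ge0$ with $\mathbb EV^2\le b^{-2}$.*

*Proof.* Fix $s<s'\le0$. Let $(N,\lambda)$ and $(N',\lambda')$ be the processes started at $s$ and $s'$. Every event of $N'$ is an event of $N$, and $\log(\lambda'_i/\mu_i)\ge0$. Replacing $dN'$ by $dN$ in the formula for $Z^{[s']}$ can therefore only increase it. Hence
$$Z^{[s]}-Z^{[s']}\ge Z^{[s]}(s,s']+\Big[\sum_i\int_{s'}^0\log\frac{\lambda_i}{\lambda'_i}\,dN_i-\sum_i\int_{s'}^0(\lambda_i-\lambda'_i)\,dt\Big],$$
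where $Z^{[s]}(s,s']$ is the part of $Z^{[s]}$ accumulated up to $s'$.

Apply (4) in the filtration of the Poisson measures. It shows that the exponential of minus the bracket has conditional mean at most one, given the past at $s'$. Jensen's inequality and Lemma A.1(a) give
$$\mathbb E\,e^{-(Z^{[s]}-Z^{[s']})/4}\le Ce^{-c(s'-s)}.\tag{7}$$

For $h>0$, let $\Xi$ be the area of the set of pairs $(s,s')\in[-m,0]^2$ with $s'-s>h$ and $Z^{[s]}-Z^{[s']}\le4x$. Counting pairs of times spent in $J$ gives $O_J^2\le2hO_J+2\Xi$. Thus $O_J\le2h+\sqrt{2\Xi}$. By (7), $\mathbb E\,\Xi\le Cme^{x-ch}$, which is at most $b^{-2}/2$ when $h$ is a large constant multiple of $x$. ∎

**Lemma A.3.** *Let $t\ge1$. If $\rho=1$, then $\mathbb P(L_t\le t^{\varepsilon/2})\le Ct^{-c}$. If $\rho\ge1+\delta$, then $\mathbb P(L_t\le e^{ct})\le Ce^{-ct}$, with constants depending also on $\delta$.*

*Proof.* Scaling $A$ down decreases $L_t$, so in the second case we may assume $\rho=1+\delta$. Choose $v\ge0$ with $v^\top A=\rho v^\top$, normalized here by $\max_iv_i=v_j=1$. Then $L_t\ge v^\top AX(t)$.

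Let $Y_i(s)$ be the contribution to $v^\top AX(s)$ of one cluster born at node $i$ at time $0$. Put $\psi=\sum_{k\ge1}\rho^k\varphi^{*k}$. The children of an event form a Poisson process, so
$$\mathbb EY_i=\rho v_i\varphi+\sum_kA_{ki}\,\varphi*\mathbb EY_k,\qquad\operatorname{Var}Y_i=\sum_kA_{ki}\,\varphi*\mathbb EY_k^2.$$
Iterating over generations and using $v_k^2\le v_k$ gives
$$\mathbb EY_i=v_i\psi,\qquad\mathbb EY_i^2\le\psi^2+\psi*\psi^2.\tag{8}$$

Keep only the immigrants at node $j$. The Poisson Laplace functional and the inequality $1-e^{-y}\ge y/(1+y)$ give
$$\mathbb P(L_t\le\ell)\le e\,\mathbb Ee^{-L_t/\ell}\le\exp\Big(1-\mu_j\int_0^t\mathbb E\frac{Y_j(s)}{\ell+Y_j(s)}\,ds\Big).$$
By Cauchy–Schwarz, an interval $B\subseteq[0,t]$ contributes to this integral at least
$$\Big(\int_B\psi\Big)^2\Big/\int_B(\ell\psi+\psi^2+\psi*\psi^2).\tag{9}$$

Suppose $\rho=1$. The renewal measure is bounded on unit intervals, so (1) shows that $\psi=\varphi+\varphi*\psi$ is bounded. Let $U(t)=\int_0^t\psi$. Wald's identity for gaps truncated at $t$ gives $1+U(t)\ge t/\int_0^t\bar\varphi\ge ct^\varepsilon$.

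Take $\ell=t^{\varepsilon/2}$ and $B=\{s:2^k\ell<U(s)\le2^{k+1}\ell\}$ for $k\ge0$. The numerator of (9) is $(2^k\ell)^2$, and the denominator is at most $C(2^k\ell)^2$. At least $c\log t-C$ of these intervals lie in $[0,t]$. This proves the first claim.

Suppose $\rho=1+\delta$, and let $\rho\hat\varphi(\alpha)=1$. Then $e^{-\alpha s}\psi(s)$ is the renewal density of $\rho e^{-\alpha s}\varphi(s)$. It is bounded as before, and by Blackwell's theorem its integrals over unit intervals have a positive limit. Also $\psi*\psi^2(s)\le Ce^{2\alpha s}$. With $\ell=e^{\alpha t/2}$ and $t$ large, (9) is at least $c$ for each unit interval in $[t/2,t]$. ∎

### Proof of Theorem 2

Part (i) is Lemma A.1(b) with $S=\tau_A(z)$. For the other parts let $m=2C_1b$.

*Part (iii).* Let $J=[b-3x,b+x]$. After $\tau_A(b-x)$, the process $Z$ stays above $b-3x$ except with probability $e^{-2x}\le b^{-2}$. Together with Lemma A.1(c), this gives
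$$F(b+x)-F(b-x)\le\mathbb E\int_0^m\mathbf 1\{Z_t\in J\}\,dt+C/b.$$
For $\ell\ge2\bar\mu$, the times with $L_t>\ell$ contribute at most $Cx/\ell$, by Lemma A.1(d). The remaining times contribute
$$\mathbb E\int_0^m\mathbf 1\{Z^{[-t]}\in J,\ L^{[-t]}\le\ell\}\,dt.$$

Fix $t_0>0$. If this integrand is nonzero for some $t\ge t_0$, then $L^{[-t_0]}\le\ell$ by monotonicity. If it is nonzero for some $t<t_0$, then (5) shows that $N^{[-t_0]}$ has at least $c\sqrt b$ events up to time $0$. The integral is always at most $O_J$. Lemma A.2 and Markov's inequality therefore give
$$F(b+x)-F(b-x)\le Cx\Big(\frac1\ell+\mathbb P(L_{t_0}\le\ell)+\frac{\mathbb EN_{t_0}}{\sqrt b}\Big)+\frac Cb.\tag{10}$$

If $\rho=1$, then (6) with $s=1/t$ gives $\mathbb EN_t\le Ct^{n+1}$ for $t\ge1$. Take $t_0=b^{1/(4n+4)}$ and $\ell=t_0^{\varepsilon/2}$.

If $\rho\ge1+\delta$, then (6) with a large fixed $s$ gives $\mathbb EN_t\le Ce^{C't}$. Take $t_0=(\log b)/(4C')$ and $\ell=e^{ct_0}$.

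In both cases Lemma A.3 shows that the expression in parentheses in (10) is at most $Cb^{-c}$.

*Part (ii).* Constants may now depend on $A$. As $s\to-\infty$, $N^{[s]}$ increases to a process $N^*$. It is a shift-equivariant function of the Poisson measures, so it is stationary and ergodic. Stars denote its functionals.

Cluster sizes have all moments. A cluster of size $k$ adds at most $Ck$ to $X_j$ at any time, and at most $k$ to $\int X_j$. So every cumulant of $X_j(t)$ is bounded in $t$. Consequently $X^*(0)$ has all moments and $G^*(0,w]\in L^2$ for each $w$.

Each of $N$, $G$, $\int L$ and $\int X_iX_j$ is dominated by its stationary version. By monotone convergence, the difference over $(0,t]$ has mean $o(t)$. The ergodic theorem gives, in $L^1$,
$$\frac{Z_t}t\to I(A),\qquad\frac{N_t}t\to\mathb{1}^\top(\mathrm{Id}-A)^{-1}\mu>\bar\mu,\qquad\frac1t\int_0^tXX^\top\to\mathbb E\,X^*(0)X^*(0)^\top.\tag{11}$$
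The last matrix is positive definite, because clusters of size one alone give $\operatorname{Var}(y^\top X^*(0))\ge c\|y\|^2\int\varphi^2$.

Fix $\delta>0$ and put $\Phi_t=|(Z_{t+w}-Z_t)/w-I(A)|$. Its backward version is the same functional of $N^{[-t]}$ on $(0,w]$. Let $\bar\Phi\in L^2$ be the supremum of the backward versions over $t\ge t_0$. By the ergodic theorem and monotone convergence, we can choose $w$ and then $t_0$ so that $\mathbb E\bar\Phi\le\delta$.

Let $S_1=\tau_A(b)$, $S_2=\tau_A(b+x)$ and $\bar Z(t)=w^{-1}\int_t^{t+w}Z_s\,ds$. Then
$$\big|I(A)(S_2-S_1)-\bar Z(S_2)+\bar Z(S_1)\big|\le\int_{S_1}^{S_2}\Phi_t\,dt.\tag{12}$$
With probability tending to one, $t_0\le S_1\le S_2\le m$, and $Z_t$ lies in $J=[b-\log b,b+x]$ throughout $[S_1,S_2)$. On this event the right side of (12) has mean at most $\mathbb E[O_J\bar\Phi]\le C\delta\log b+o(1)$.

We next show that $\bar Z(\tau_A(z))=z+o_{\mathbb P}(\log b)$ for $z\in\{b,b+x\}$. The lower bound follows from Lemma A.1(a).

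For the upper bound, let $y=\delta'\log b$ with $\delta'>0$. Suppose that $1\le\tau_A(z)\le m$ and $\bar Z(\tau_A(z))>z+y$. Then each $t$ in the unit interval before $\tau_A(z)$ satisfies $Z_t<z$ and $G(t,t+w+1]>y+z-Z_t$. Put $J_k=[z-2^{k+1}y,z]$, and split according to the dyadic size of $G(t,t+w+1]$. In the backward picture, the probability of this event is at most
$$\sum_{k\ge0}\mathbb E\big[O_{J_k};\,G^*(0,w+1]>2^ky\big]\le C_w\sum_{k\ge0}\Big(\frac{2^ky+\log b}{(2^ky)^2}+\frac1{b\,2^ky}\Big)\to0.$$
Here we used Lemma A.2, Chebyshev's inequality and Cauchy–Schwarz.

Since $\delta$ is arbitrary, (12) shows that $(S_2-S_1)/x\to1/I(A)$ in probability. This ratio is bounded in $L^2$ by Lemma A.1(b), so its mean converges too. ∎

### Proofs of Lemmas 2 and 3

Under $\mathbb P_\infty$, each $\Lambda_{k,t}$ is a supermartingale after $t_k$, by (4). For a bounded stopping time $S$ this gives
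$$\mathbb E_\infty\sum_{k\le N_S}\Lambda_{k,S}\le\mathbb E_\infty N_S=\bar\mu\,\mathbb E_\infty S.$$
If $\mathbb E_\infty T_{\rm ASR}<\infty$, take $S=T_{\rm ASR}\wedge t$ and apply Fatou's lemma to get $e^b\le\bar\mu\,\mathbb E_\infty T_{\rm ASR}$. Since $T_{\rm ACM}\ge T_{\rm ASR}$, both procedures are in $\mathcal S(\gamma)$.

If $t_k$ is the first event after $\nu$, then $\Lambda_{k,t}$ is the one-sided statistic started at $\nu$. Under $\mathbb P_{A,\nu}$, the data after $\nu$ are independent of $\mathcal F_\nu$ and have law $\mathbb P$ after a time shift. This proves Lemma 2. Taking $\hat A\equiv A$ gives the upper bound in Lemma 3.

For the lower bound, let $T\in\mathcal S(\gamma)$ and $0<m<\gamma$. Some $\nu\in\{0,m,2m,\dots\}$ has $\mathbb P_\infty(T>\nu)>0$ and
$$\mathbb P_\infty(T\le\nu+m\mid T>\nu)\le m/\gamma.\tag{13}$$
Otherwise we would have $\mathbb E_\infty T<m\sum_{k\ge0}(1-m/\gamma)^k=\gamma$.

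Take $m=C_1b$ and $z=b-3\log b$. Let $Z^\nu$ be the log-likelihood ratio for a change at $\nu$. A change of measure gives
$$\mathbb P_{A,\nu}(T\le\nu+m,\ Z_T^\nu<z\mid T>\nu)\le e^zm/\gamma.$$
Outside this event, $T-\nu$ is at least the minimum of $m$ and the time $Z^\nu$ takes to reach $z$. Therefore
$$\mathrm{CADD}_A(T)\ge\mathbb E[\tau_A(z)\wedge m]-m^2e^z/\gamma\ge F(z)-C/b.\qquad∎$$

### Proof of Theorem 3

Put $x=(r+3)\log b$. Theorem 1 and Lemmas 2 and 3 give
$$0\le\mathrm{WADD}_A(T)-D_A(\gamma)\le F(b+x)-F(b-x)+C/b.$$
Parts (i) and (iii) of Theorem 2 give the two additive bounds.

For the uniform ratio, fix $s>0$ and choose $\delta>0$ with $(1+\delta)\hat\varphi(s)<1$. If $\rho\le1+\delta$, then (5), (6) and Markov's inequality show that $\mathbb P(\tau_A(b/2)\le(\log b)/(4s))\to0$ uniformly. By Lemma 3, $D_A(\gamma)\ge(\log b)/(8s)$ for large $b$. The ratio is then at most $1+Cs$, where $C$ does not depend on $s$.

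If $\rho\ge1+\delta$, the additive gap tends to zero uniformly, while $D_A(\gamma)\ge\mathbb Et_1-C/b=1/\bar\mu-C/b$. Let $b\to\infty$ and then $s\to0$. ∎

### Proof of Theorem 4

Fix $T\in\mathcal S(\gamma)$ and a small $\xi>0$. Put $h=b^\xi$, $w=b^{1-\xi}$ and $m=b^2$. By (13), there is $\nu_0$ such that $\tilde{\mathbb P}=\mathbb P_\infty(\cdot\mid T>\nu_0)$ gives the event $\Omega=\{T\le\nu_0+2m\}$ probability at most $2m/\gamma$.

*Step 1: Dividing the false-alarm probability.* Consider the grid $\nu=\nu_0+kh$ with $0\le k<m/h$. Call the block $(\nu,\nu+h]$ *busy* if it contains more than $\bar\mu h+h^{2/3}$ events. Define the least-squares estimate
$$\tilde A^\nu=\int_\nu^{\nu+w}(dN-\mu\,dt)(X^\nu)^\top\Big(\int_\nu^{\nu+w}X^\nu(X^\nu)^\top dt\Big)^{-1},$$
and set it to zero if the inverse does not exist. Consider the $\mathcal F_T$-measurable events
$$E_\nu=\Omega\cap\{T\ge\nu+w\}\cap\{(\nu,\nu+h]\text{ is the first busy block}\},$$
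$$E_{\nu,A}=E_\nu\cap\big\{\max_{i,j}|\tilde A^\nu_{ij}-A_{ij}|\le b^{-1/2+\xi}\big\}.$$

The $E_\nu$ are disjoint, and there are at least $m/h$ of them. So some $\nu$ has $\tilde{\mathbb P}(E_\nu)\le2h/\gamma$. Moreover,
$$\int\sum_\nu\tilde{\mathbb P}(E_{\nu,A})\,dA\le(2b^{-1/2+\xi})^d\,2m/\gamma.$$
Apply Markov's inequality in $A$ to this bound. We obtain a grid point $\nu$ and an event $E$ with $\tilde{\mathbb P}(E)\le Ce^{-z}$ in each of two cases:

1. for every $A$, with $E=E_\nu$ and $z=b-\xi\log b$;
2. for $A$ outside a set of measure $b^{-\xi}$, with $E=E_{\nu,A}$ and $z=b+(d/2-(d+2)\xi)\log b$.

*Step 2: The delay.* Let $A\ne0$ have $\rho<1$. We claim that in either case
$$\mathrm{CADD}_A(T)\ge F(z)-o(\log b),\tag{14}$$
where the error term does not depend on $T$.

Put $\mathbb Q=\mathbb P_{A,\nu}(\cdot\mid T>\nu)$. Since $\tilde{\mathbb P}(T>\nu)\ge\frac12$, a change of measure gives
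$$\mathbb E_{\mathbb Q}[e^{z-Z_T^\nu};E]\le C,\qquad\mathbb E_{\mathbb Q}[e^{b-2\log b-Z_T^\nu};\Omega]\le C.\tag{15}$$
We have $\mathbb Q(\Omega\setminus E)\to0$, because each way of failing is unlikely:

- By (15) and $\mathbb EG(0,w]\le Cw$, the probability of $T<\nu+w$ is at most $\mathbb P(G(0,w]\ge b/2)+Cb^2e^{-b/2}\to0$.
- By a Poisson tail bound, an earlier block is busy with probability at most $Cme^{-ch^{1/3}}\to0$.
- By (11), the block starting at $\nu$ is busy with probability tending to one.
- By (11) and the martingale isometry, $\tilde A^\nu-A=O_{\mathbb Q}(w^{-1/2})=o_{\mathbb Q}(b^{-1/2+\xi})$.

On $E$, use $(z-Z_T^\nu)^+\le e^{z-Z_T^\nu}$. On $\Omega\setminus E$, use $(z-Z_T^\nu)^+\le C\log b+e^{b-2\log b-Z_T^\nu}$. Then (15) gives
$$\mathbb E_{\mathbb Q}[(z-Z_T^\nu)^+;\Omega]=o(\log b).$$

Let $S$ be the first time that $Z^\nu\ge z$, so that $\mathbb E_{\mathbb Q}(S-\nu)=F(z)$. Apply Lemma A.1(b) on $\Omega$, and Lemma A.1(c) on its complement, where $T>\nu+m$. This gives $\mathbb E_{\mathbb Q}(S-T)^+=o(\log b)$ and proves (14).

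*Step 3: Conclusion.* Since $\xi$ is arbitrary, case 1 and Theorem 2(i) show that $D_A(\gamma)\ge F(b)-o(\log b)$. Part (i) follows from Lemma 2, Theorem 1 with $r=d/2$, and Theorem 2(ii).

For part (ii), choose $(d+2)\xi<\min(\delta,d/2)$. Case 2, the bound $D_A(\gamma)\le F(b)$ and Theorem 2(ii) give
$$\mathrm{CADD}_A(T)-D_A(\gamma)\ge\big(d/2-(d+2)\xi-o(1)\big)\frac{\log b}{I(A)}.$$
The $o(1)$ term is measurable in $A$ and tends to zero at each nonzero $A$ with $\rho<1$. It therefore tends to zero in measure. Let $B_\gamma$ consist of the zero matrix, the exceptional set of case 2, and the set where this error is too large. ∎

### Proof of Theorem 5

Constants may depend on $A$. By Lemma 3 and Theorem 2, $D_A(\gamma)-F(b)$ is $O(\log b)$ if $\rho<1$ and $o(1)$ if $\rho\ge1$. It suffices to evaluate $F(b)$.

For (i), Lemma A.1(a) gives
$$\mathbb P(Z_t\ge b)\le\mathbb P(\tau_A(b)\le t)\le\mathbb P(Z_t\ge b-\sqrt b)+e^{-\sqrt b}.$$
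By (11), $\tau_A(b)/b\to1/I(A)$ in probability. The means converge by Lemma A.1(b).

For the other cases, we first find the asymptotics of $\mathbb Et_k$ and then compare $\tau_A(b)$ with $t_k$.

*Step 1: Critical counts.* Set $\eta=1$ in case (ii). Fix $\omega>0$ and put $\xi=\omega t^{-1-\eta}$. Let $K_j(s)$ be the number of events up to age $s$ in a cluster born at node $j$. The functions $f_j(s)=1-\mathbb Ee^{-\xi K_j(s)}$ are nondecreasing, and the cluster construction gives
$$-\log(1-f_j)=\xi+\sum_iA_{ij}\,\varphi*f_i,\qquad\mathbb Ee^{-\xi N_t}=\exp\Big(-\int_0^t\mu^\top f\Big).\tag{16}$$
Put $h=u^\top f$ and $q(y)=-\log(1-y)-y\ge y^2/2$. Since $Au=u$,
$$h-\varphi*h=\xi-\sum_ju_jq(f_j).\tag{17}$$

The functions $s\mapsto tf(ts)$ are bounded on $[0,1]$ as $t\to\infty$. In case (ii), this follows from (17) and $h\ge\varphi*h$. In case (iii), the powers of $A$ are bounded, so
$$f_j(t)\le\xi\,\mathbb EK_j(t)\le C\xi(1+U(t))\le C\xi/\bar\varphi(t),$$
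where $U$ is the renewal function from Lemma A.3.

By Helly's theorem, every subsequence of these functions has a further subsequence that converges pointwise. At its continuity points the limit is a fixed vector of $A^\top$, by (16). So it equals $g(s)v$ for a scalar function $g$.

Integrate (17) over $[0,ts]$ and multiply by $t^\eta$. The left side becomes $t^\eta(\bar\varphi*h)(ts)$. By dominated convergence, for almost every $s$,
$$m_\varphi g(s)=\omega s-\frac{\sigma^2}2\int_0^sg^2\quad\text{in case (ii)},\qquad\kappa\int_0^s\frac{g(y)\,dy}{(s-y)^\eta}=\omega s\quad\text{in case (iii)}.$$
These Riccati and Abel equations have the unique solutions
$$g(s)=\frac{\sqrt{2\omega}}\sigma\tanh\Big(\frac{\sigma s\sqrt{\omega/2}}{m_\varphi}\Big)\qquad\text{and}\qquad g(s)=\frac{\omega s^\eta}{\kappa\,\Gamma(1-\eta)\Gamma(1+\eta)}.$$

By (16), $N_t/t^{1+\eta}$ converges in law to a positive variable $\zeta$. In the two cases respectively,
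$$\mathbb Ee^{-\omega\zeta}=\cosh\Big(\frac{\sigma\sqrt{\omega/2}}{m_\varphi}\Big)^{-2p}\qquad\text{and}\qquad\zeta=\frac{v^\top\mu}{\kappa\,\Gamma(1-\eta)\Gamma(2+\eta)}.$$
Hence $k^{-1/(1+\eta)}t_k$ converges in law to $\zeta^{-1/(1+\eta)}$.

Immigrants in disjoint time intervals produce independent clusters, so $\mathbb P(t_k>jt)\le\mathbb P(t_k>t)^j$. The rescaled times therefore have uniformly exponential tails, and
$$\mathbb Et_k\sim k^{1/(1+\eta)}\,\mathbb E\zeta^{-1/(1+\eta)}.\tag{18}$$
In case (ii),
$$\mathbb E\zeta^{-1/2}=\int_0^\infty\frac{\mathbb Ee^{-\omega\zeta}}{\sqrt{\pi\omega}}\,d\omega=\frac{2\sqrt2\,m_\varphi}{\sigma\sqrt\pi}\int_0^\infty\frac{dy}{\cosh^{2p}y}=\frac{\sqrt2\,m_\varphi}\sigma\,\frac{\Gamma(p)}{\Gamma(p+\frac12)}.$$

*Step 2: Supercritical counts.* Put $R(t)=\mathrm{Id}+\sum_{k\ge1}A^k\int_0^t\varphi^{*k}$ and $m_\alpha=\rho\int se^{-\alpha s}\varphi(s)\,ds$. The matrices $(A/\rho)^k$ converge along each residue class modulo the period of $A$, and these limits average to $uv^\top$. Apply the key renewal theorem to the density $\rho e^{-\alpha s}\varphi(s)$ along each class. This gives
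$$e^{-\alpha t}R(t)\to\frac{uv^\top}{\alpha m_\alpha}.$$

Let $d\tilde N=dN-\lambda\,dt$. Solving the linear renewal equation for the counts gives
$$N_t=\int_0^t\mathbf 1^\top R(t-s)\,(\mu\,ds+d\tilde N(s)).$$
Thus $\mathbb EN_t\le Ce^{\alpha t}$. By the martingale isometry and dominated convergence, $e^{-\alpha t}N_t$ converges in $L^2$ to
$$W=\frac1{\alpha m_\alpha}\int_0^\infty e^{-\alpha s}v^\top(\mu\,ds+d\tilde N(s)).$$

The same representation for a single cluster, with a unit atom in place of $\mu\,ds$, gives $\mathbb EK_j(s)\ge ce^{\alpha s}$ and $\mathbb EK_j(s)^2\le Ce^{2\alpha s}$. By the Paley–Zygmund inequality, each cluster reaches size $k$ by age $\alpha^{-1}\log k+C$ with probability at least $c$. Considering the immigrants in $[0,y]$ yields
$$\mathbb P(t_k>\alpha^{-1}\log k+C+y)\le e^{-cy}.$$
Markov's inequality gives $\mathbb P(\alpha t_k\le\log k-y)\le Ce^{-y}$. So $\alpha t_k-\log k$ has uniformly exponential tails and converges in law to $-\log W$. In particular, $W>0$, $\log W$ is integrable, and
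$$\alpha\,\mathbb Et_k=\log k-\mathbb E\log W+o(1).\tag{19}$$

*Step 3: From counts to likelihood.* Put $\vartheta=\eta/(1+\eta)$ in the critical cases and $\vartheta=1$ in the supercritical case. For $0<\delta<1$ define
$$k_\pm=\Big\lceil\frac{(1\pm\delta)b}{\vartheta\log b}\Big\rceil,\qquad s_k=k^{1-\vartheta}\log^2k.$$
Steps 1 and 2 show that $\mathbb P(t_k>s_k)\le Ce^{-c\log^2k}$.

Apply (4) with $\lambda'=(k/s_k)\mu$. Except on an event of probability $e^{-k}$, the maximal inequality gives
$$Z_{t_k}\ge k\log(k/s_k)-\bar\mu k\,t_k/s_k-k.$$
If $k=k_+$ and $t_k\le s_k$, the right side exceeds $b$ for large $b$. Since $\mathbb E\tau_A(b)^2\le Cb^2$, it follows that
$$F(b)\le\mathbb Et_{k_+}+o(1).$$

For the reverse bound in the supercritical case, (5) gives $\tau_A(b)\ge t_{k_-}$ for large $b$.

In the critical cases, $v>0$ and (8) imply $\mathbb EL_s^2\le C(1+U(s))^2\le C(1+s)^{2\eta}$. Hence $\sum_i\int_0^{s_k}(\lambda_i/\mu_i)\,dN_i$ has mean at most $Cs_k^{1+2\eta}=k^{1+\vartheta+o(1)}$. By Jensen's and Markov's inequalities, with probability tending to one,
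$$\sup_{t\le t_k}Z_t\le G(0,t_k]\le k\log\Big(\frac1k\sum_i\int_0^{t_k}\frac{\lambda_i}{\mu_i}\,dN_i\Big)\le(1+\delta)\vartheta k\log k.$$
For $k=k_-$ this is less than $b$ when $b$ is large. Uniform integrability of the rescaled $t_k$ gives $F(b)\ge(1-o(1))\,\mathbb Et_{k_-}$.

Substitute (18) or (19) into these bounds, and let $b\to\infty$ and then $\delta\to0$. This proves (ii)–(iv). ∎
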